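\documentclass[12pt]{article}
\usepackage[margin=1.95cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,times,natbib}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\Pn}{P_n}
\newcommand{\bx}{\bm{x}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\hxi}{\widehat{\bm{\xi}}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\ba}{\bm{a}}
\newcommand{\hb}{\widehat{\bm{b}}}
\newcommand{\hd}{\widehat{\bm{d}}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\hh}{\widehat{\bm{h}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\hSigma}{\widehat{\bm{\Sigma}}}
\newcommand{\oSigma}{\overline{\bm{\Sigma}}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\hTheta}{\widehat{\bm{\Theta}}}
\newcommand{\OP}{\mathcal{O}_{P}}
\newcommand{\oP}{o_{P}}
\newcommand{\cmin}{c_{\mathrm{min}}}
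\newcommand{\cmax}{c_{\mathrm{max}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf An Elementary Proof of Asymptotic Normality for the De-biased Lasso
in Generalized Linear Models of Diverging Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint analyses of many genetic variants call for confidence intervals in
generalized linear models whose dimension $p$ grows with the sample size $n$.
\citet{xia2021} obtained such intervals by correcting the lasso with the inverse
sample Hessian, and proved that all linear combinations of the corrected estimator
are asymptotically normal. Their proof relies on oracle inequalities for the lasso
and on a concentration theorem for sub-Gaussian random matrices. We give a short,
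self-contained proof that needs neither. Apart from the final appeal to the central
limit theorem, its only probabilistic estimate is the variance of a sample mean.
Convexity places the lasso within $\oP(n^{-1/4})$ of the truth, and this crude rate
suffices because the remainder involves the Hessian error in just one non-random
direction. The argument proves the whole theorem under weaker conditions. With $s_0$
non-zero coefficients, $p^2/n\to0$ and the usual order of the tuning parameter, the
requirement $s_0\log(p)(p/n)^{1/2}\to0$ is relaxed to $s_0\log(p)/n^{1/2}\to0$.
Smaller tuning parameters, including zero, are also covered. \\[0.1cm]

\noindent\textbf{Keywords:} asymptotic normality, convexity, de-biased lasso,
one-step estimator, second moments
\end{abstract}

\section{Introduction \label{sec:intro}}

A genetic association study that models its markers jointly often has fewer
covariates than subjects, yet too many for fixed-dimensional asymptotics to be
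convincing. The lung cancer analysis of \citet{xia2021}, for instance, fits logistic
regressions with 107 predictors to 1,077 smokers and to 297 non-smokers. Inference
in such problems is justified by limit theorems for generalized linear models (GLMs)
in which the number of covariates $p$ diverges with the sample size $n$.

For unpenalized estimators this theory has a long history. \citet{portnoy1988}
obtained normal approximations in exponential families when $p^2/n\to0$, and showed
that this condition can be needed even for one coordinate. \citet{he2000} treated
general M-estimators, including logistic regression with $p^2\log(p)/n\to0$.
\citet{gauss2024} reached $p^2/n\to0$ for GLMs with light-tailed designs through a
general theory of estimating equations. Deterministic expansions were developed by
\citet{kuchibhotla2018}, and multivariate Gaussian approximations by
\citet{choudhury2026}.

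A second line of work starts from the lasso \citep{tibshirani1996} and removes its
shrinkage bias with a Newton-type step \citep{zhang2014,vandegeer2014,javanmard2014}.
For GLMs, \citet{vandegeer2014} and \citet{ning2017} impose sparsity on the inverse
information matrix, as do \citet{liang2025} for dense linear combinations.
\citet{xia2021} avoided this restriction for $p<n$ by inverting the sample Hessian.
Their Theorem~1, later used by \citet{vazquez2023} for inference after sample
splitting, gives asymptotic normality of arbitrary linear combinations. The original
proof is the only one we know of. It imports the $\ell_1$ and prediction error rates
of the lasso from \citet{buhlmann2011} and \citet{ning2017}, and obtains a spectral
norm rate for the inverse Hessian from \citet{vershynin2010}.

We show that none of these rates is needed. When $p^2/n\to0$, the Hessian is
consistent simply because the variances of its entries have a vanishing sum. The loss
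is then strongly convex near the truth in all directions, so the lasso can be located
without a compatibility condition. The resulting rate is too weak for the original
remainder bound, which passes from the $\ell_\infty$ to the $\ell_2$ norm and loses a
factor $p^{1/2}$. We avoid that loss by writing the remainder so that every Hessian
error acts on one non-random vector. The same variance calculation then controls it.

The individual devices are familiar. Locating a minimizer by convexity is the method
of \citet{hjort1993}. Dropping the penalty outside the true support follows
\citet{fan2001} and \citet{fan2004}, and the latter also bound a Hessian error by
summing entrywise variances. One-step estimation is classical
\citep[Section~5.7]{vandervaart1998}, and the population de-biasing direction plays a
similar role in \citet{ning2017} and \citet{liang2025}. Our contribution is to combine
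these devices at the single scale $n^{-1/4}$, where they yield the full theorem.

Section~\ref{sec:method} recalls the estimator and derives the identity on which the
proof rests. Section~\ref{sec:theory} states the result, and Section~\ref{sec:discuss}
compares the two proofs. The complete proof is in Web Appendix~A.

\section{Method \label{sec:method}}

\subsection{Background and set-up}

We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and $\|\cdot\|$ for the
spectral norm of a matrix. The observations $(y_i,\bx_i)$, $i=1,\ldots,n$, are
independent copies of $(y,\bx)$, where $\bx\in\mR^{p+1}$ has first coordinate 1. Their
law may change with $n$, but named constants do not. Sample means are denoted by
$\Pn f=n^{-1}\sum_i f(y_i,\bx_i)$, and $(\Pn-E)f=\Pn f-Ef$.

Given $\bx$, the response follows an exponential family with negative log-likelihood
\[
\rho_{\bxi}(y,\bx)=-y\bx^T\bxi+b(\bx^T\bxi),\qquad \bxi=(\beta_0,\bbeta^T)^T,
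\]
apart from a term free of $\bxi$. The cumulant function $b$ is convex and twice
continuously differentiable on $\mR$. The true parameter $\bxi^0$ has $s_0$ non-zero
entries. The gradient and the Hessian of $\Pn\rho_{\bxi}$ are
\[
\Pn\dot\rho_{\bxi}=\Pn[\{b'(\bx^T\bxi)-y\}\bx],\qquad
\hSigma_{\bxi}=\Pn\{b''(\bx^T\bxi)\bx\bx^T\}.
\]
At the truth we use the abbreviations
\[
\varepsilon=b'(\bx^T\bxi^0)-y,\quad w_0=b''(\bx^T\bxi^0),\quad
\bg=\Pn(\varepsilon\bx),\quad \bSigma=E(w_0\bx\bx^T),\quad \bTheta=\bSigma^{-1}.
\]
The mean and variance formulas for exponential families read
$E(\varepsilon\mid\bx)=0$ and $E(\varepsilon^2\mid\bx)=w_0$.

\subsection{De-biased lasso}

For $\lambda\ge0$, the lasso estimator $\hxi$ minimizes
$Q(\bxi)=\Pn\rho_{\bxi}+\lambda\|\bbeta\|_1$ over $\mR^{p+1}$. The refined de-biased
lasso of \citet{xia2021} is
\[
\hb=\hxi-\hTheta\Pn\dot\rho_{\hxi},\qquad \hTheta=\hSigma_{\hxi}^{-1}.
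\]
These quantities will be shown to exist with probability tending to one, and may be
defined arbitrarily otherwise.

Let $\hh=\hxi-\bxi^0$ be the error of the lasso and $\hd=\hTheta\Pn\dot\rho_{\hxi}$
the correction, so that $\hb-\bxi^0=\hh-\hd$. Integrating the Hessian along the
segment from $\bxi^0$ to $\hxi$ gives
\begin{equation}\label{eq:step}
\hSigma_{\hxi}\,\hd=\Pn\dot\rho_{\hxi}=\bg+\oSigma\hh,\qquad
\oSigma=\int_0^1\hSigma_{\bxi^0+t\hh}\,dt .
\end{equation}
Hence $\bSigma(\hh-\hd)+\bg=(\hSigma_{\hxi}-\bSigma)\hd-(\oSigma-\bSigma)\hh$.
For a non-random $\balpha_n\in\mR^{p+1}$, take the inner product with
$\bv=\bTheta\balpha_n$ to obtain
\begin{equation}\label{eq:identity}
\balpha_n^T(\hb-\bxi^0)+\bv^T\bg
=\hd^{\,T}(\hSigma_{\hxi}-\bSigma)\bv-\hh^T(\oSigma-\bSigma)\bv .
\end{equation}
On the left, $\bv^T\bg$ is a mean of independent scalars. On the right, both Hessian
errors act on the non-random vector $\bv$. We shall see that each term on the right is
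$\oP(n^{-1/4})\cdot\OP(n^{-1/4})$.

\section{Theoretical results \label{sec:theory}}

We work under three conditions, in which all constants are positive and finite.

\begin{assumption}\label{a1}
$\|\bx\|_\infty\le K$ almost surely, and $E(\bx^T\bu)^4\le\kappa$ for every unit
vector $\bu$.
\end{assumption}

\begin{assumption}\label{a2}
The eigenvalues of $\bSigma$ lie in $[\cmin,\cmax]$.
\end{assumption}

\begin{assumption}\label{a3}
$E\varepsilon^4\le K_1^4$. Almost surely, $w_0\le K_2$ and
$|b''(\bx^T\bxi^0+t)-w_0|\le c_{Lip}|t|$ for all $|t|\le\delta$.
\end{assumption}

Each condition follows from the assumption with the same number in \citet{xia2021}.
Their Assumption~1 asks that $\bx$ have bounded entries and be sub-Gaussian, that is,
$(E|\bx^T\bu|^r)^{1/r}\le Lr^{1/2}$ for all $r\ge1$ and unit vectors $\bu$. As usual,
and as in the proof of their Lemma~S2, $L$ is bounded in $n$. The case $r=4$ gives
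$\kappa=16L^4$. Assumption~\ref{a2} is the same as theirs. Their Assumption~3 asks that
$|\varepsilon|\le K_1$, and that $b''$ be bounded by $K_2$ and $c_{Lip}$-Lipschitz
within distance $\delta$ of $\bx^T\bxi^0$. Their Assumptions~4 and~5, which bound
$|\bx^T\bxi^0|$ and the eigenvalues of $E(\bx\bx^T)$, are not invoked here.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that $\lambda\ge0$ and
\begin{equation}\label{eq:growth}
p^2/n\to0,\qquad n^{1/2}s_0\lambda^2\to0 .
\end{equation}
Then, with probability tending to one, $\hxi$ exists and is unique and
$\hSigma_{\hxi}$ is invertible. For non-random vectors $\balpha_n$ with
$\|\balpha_n\|_2=\mathcal{O}(1)$,
\begin{equation}\label{eq:expansion}
n^{1/2}\balpha_n^T(\hb-\bxi^0)=-n^{1/2}\balpha_n^T\bTheta\bg+\oP(1).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] if $\|\balpha_n\|_2=1$, then
\[
\frac{n^{1/2}\balpha_n^T(\hb-\bxi^0)}{(\balpha_n^T\hTheta\balpha_n)^{1/2}}
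\overset{\mathcal D}{\to}N(0,1);
\]
\item[(ii)] if $m$ is fixed and the non-random matrices $\bA_n\in\mR^{m\times(p+1)}$
satisfy $\|\bA_n^T\|=\mathcal{O}(1)$ and $\bA_n\bTheta\bA_n^T\to\bF$, then
\[
n^{1/2}\bA_n(\hb-\bxi^0)\overset{\mathcal D}{\to}N_m(\bm 0,\bF).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~1 of \citet{xia2021} asserts the invertibility, (i) and (ii) under their five
assumptions, with $\lambda\asymp\{\log(p)/n\}^{1/2}$, $p^2/n\to0$ and
$s_0\log(p)(p/n)^{1/2}\to0$. In that setting
\[
n^{1/2}s_0\lambda^2\asymp s_0\log(p)/n^{1/2}\le s_0\log(p)(p/n)^{1/2}\to0,
\]
so their theorem is contained in Theorem~\ref{thm:main}, whatever the constants
implicit in the choice of $\lambda$.
\end{remark}

\begin{remark}
For $\lambda=0$ the correction $\hd$ vanishes and $\hb$ is the maximum likelihood
estimator. The proof thus also gives the normality of that estimator when $p^2/n\to0$,
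in agreement with \citet{gauss2024}. The leading term in \eqref{eq:expansion} does not
involve $\lambda$, so the two estimators of $\balpha_n^T\bxi^0$ differ by
$\oP(n^{-1/2})$ under \eqref{eq:growth}. For single coordinates in low-dimensional
models, this equivalence was noted by \citet{vazquez2023}.
\end{remark}

\begin{remark}
Assumption~\ref{a3} allows unbounded responses. It holds for logistic regression, for
the Gaussian linear model with unit variance, and for Poisson regression with
$\bx^T\bxi^0$ bounded above.
\end{remark}

\section{Concluding remarks \label{sec:discuss}}

We have derived the limit theorem of \citet{xia2021} from a variance calculation,
convexity and the identity \eqref{eq:identity}. The argument is simpler than the
original at each of its three stages.

For the lasso, the original proof verifies a compatibility condition, transfers it to
the sample by Hoeffding's inequality, and then quotes an $\ell_1$ oracle inequality
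\citep[Theorem~6.4]{buhlmann2011} and a prediction bound \citep{ning2017}. Here the one
inequality \eqref{eq:basic} replaces these steps. It never compares $\lambda$ with
$\|\bg\|_\infty$, which is why no lower bound on $\lambda$ appears.

For the Hessian, the original proof needs $\|\hTheta-\bTheta\|=\oP(p^{-1/2})$ and uses
sub-Gaussian random matrix theory to get it. Here $\oP(1)$ is enough in the spectral
norm. A rate is needed only along $\bv$, and both facts follow from entrywise variances.

For the remainder, the original proof bounds the Taylor error coordinate by coordinate,
which causes the factor $p^{1/2}$ in its sparsity condition.
\citet[Web Appendix~D]{xia2021} observe that this factor can be removed for a single
coefficient if one also assumes $\|\hTheta\bx_i\|_\infty=\OP(1)$. With
\eqref{eq:identity} it disappears for all linear combinations, and no such assumption
is made.

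These simplifications use $p^2/n\to0$ in an essential way. Like the original theorem,
our result does not address $p$ proportional to $n$.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\setcounter{section}{0}
\renewcommand{\thesection}{Web Appendix \Alph{section}}

\section{Technical proofs}

\subsection{Lemmas}

The hypotheses of Theorem~\ref{thm:main} are in force throughout, and
$B=\{\bxi:\|\bxi-\bxi^0\|_2\le n^{-1/4}\}$. Lemma~\ref{lem:mean} is the variance
calculation from which all our stochastic bounds follow.

\begin{lemma}\label{lem:mean}
Let $w=w_n(y,\bx)$ be a scalar function with $Ew^2=\mathcal{O}(1)$. Then
\[
\|(\Pn-E)(w\bx)\|_2=\oP(n^{-1/4}),\quad
\|(\Pn-E)(w\bx\bx^T)\|=\oP(1),\quad
\|\Pn(w\bx\bx^T)\|=\OP(1).
\]
\end{lemma}

\begin{proof}
Since $\|\bx\|_\infty\le K$, the entries of $\Pn(w\bx)$ and $\Pn(w\bx\bx^T)$ have
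variances at most $K^2Ew^2/n$ and $K^4Ew^2/n$, respectively. The squared spectral norm
is at most the sum of the squared entries, so
\[
E\|(\Pn-E)(w\bx)\|_2^2=\mathcal{O}(p/n)=o(n^{-1/2}),\qquad
E\|(\Pn-E)(w\bx\bx^T)\|^2=\mathcal{O}(p^2/n)=o(1).
\]
Markov's inequality gives the first two claims. The third follows from the second,
because $|E\{w(\bx^T\bu)^2\}|\le(\kappa Ew^2)^{1/2}$ for every unit vector $\bu$.
\end{proof}

Lemma~\ref{lem:hessian} shows that the Hessian is consistent on $B$, with a rate in any
one direction.

\begin{lemma}\label{lem:hessian}
For non-random vectors $\bv=\bv_n$ with $\|\bv\|_2=\mathcal{O}(1)$,
\[
\text{(a)}\ \ \sup_{\bxi\in B}\|\hSigma_{\bxi}-\bSigma\|=\oP(1),\qquad
\text{(b)}\ \ \sup_{\bxi\in B}\|(\hSigma_{\bxi}-\bSigma)\bv\|_2=\OP(n^{-1/4}).
\]
\end{lemma}

\begin{proof}
At $\bxi=\bxi^0$, the two bounds follow from Lemma~\ref{lem:mean} with $w=w_0$ and
$w=w_0\bx^T\bv$. It remains to compare $\hSigma_{\bxi}$ with $\hSigma_{\bxi^0}$ for
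$\bxi=\bxi^0+\bh\in B$. We have $|\bx_i^T\bh|\le\eta_n$, where
$\eta_n=K(p+1)^{1/2}n^{-1/4}\to0$. Once $\eta_n\le\delta$, Assumption~\ref{a3} gives
$|b''(\bx_i^T\bxi)-b''(\bx_i^T\bxi^0)|\le c_{Lip}|\bx_i^T\bh|$ for all $i$.
Put $\bM=\Pn(|\bx^T\bv|\,\bx\bx^T)$. For every unit vector $\bu$,
\begin{align*}
|\bu^T(\hSigma_{\bxi}-\hSigma_{\bxi^0})\bu|
&\le c_{Lip}\,\eta_n\|\Pn(\bx\bx^T)\|,\\
|\bu^T(\hSigma_{\bxi}-\hSigma_{\bxi^0})\bv|
&\le c_{Lip}\,\Pn\big(|\bx^T\bv|\,|\bx^T\bu|\,|\bx^T\bh|\big)\\
&\le c_{Lip}\,(\bu^T\bM\bu)^{1/2}(\bh^T\bM\bh)^{1/2}
\le c_{Lip}\,n^{-1/4}\|\bM\|,
\end{align*}
by the Cauchy--Schwarz inequality. The final bounds involve neither $\bu$ nor $\bh$.
Both $\|\Pn(\bx\bx^T)\|$ and $\|\bM\|$ are $\OP(1)$, by Lemma~\ref{lem:mean} with $w=1$
and $w=|\bx^T\bv|$.
\end{proof}

Lemma~\ref{lem:lasso} places the lasso well inside $B$.

\begin{lemma}\label{lem:lasso}
With probability tending to one, $Q$ has a unique minimizer $\hxi$, this minimizer lies
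in $B$, and $\hSigma_{\hxi}$ is invertible with $\|\hTheta\|\le2/\cmin$. Both
$\|\bg\|_2$ and $\|\hh\|_2$ are $\oP(n^{-1/4})$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mean} with $w=\varepsilon$ gives $\|\bg\|_2=\oP(n^{-1/4})$. Together
with \eqref{eq:growth}, this shows that
\[
r=(4/\cmin)(\|\bg\|_2+\lambda s_0^{1/2})=\oP(n^{-1/4}).
\]
By Lemma~\ref{lem:hessian}(a), with probability tending to one we have both
$r<n^{-1/4}$ and that all eigenvalues of $\hSigma_{\bxi}$ are at least $\cmin/2$ for
every $\bxi\in B$. We argue on this event.

In moving from $\bxi^0$ to $\bxi^0+\bh$, only coordinates in the support of $\bxi^0$
can lower the penalty, so it falls by at most $\lambda s_0^{1/2}\|\bh\|_2$. For
$\|\bh\|_2\le n^{-1/4}$, Taylor's theorem therefore gives
\begin{equation}\label{eq:basic}
Q(\bxi^0+\bh)-Q(\bxi^0)\ge\bg^T\bh+\frac{\cmin}{4}\|\bh\|_2^2-\lambda s_0^{1/2}\|\bh\|_2
\ge\frac{\cmin}{4}\|\bh\|_2(\|\bh\|_2-r).
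\end{equation}
The closed convex set $\{\bh:Q(\bxi^0+\bh)\le Q(\bxi^0)\}$ contains $\bm0$ and misses
the shell $r<\|\bh\|_2\le n^{-1/4}$, so it lies in the ball $\|\bh\|_2\le r$. Hence $Q$
attains its minimum, and does so only within distance $r$ of $\bxi^0$. The eigenvalue
bound on $B$ gives uniqueness and the claim about $\hSigma_{\hxi}$.
\end{proof}

\subsection{Proof of Theorem 1}

Existence, uniqueness and invertibility are contained in Lemma~\ref{lem:lasso}. Let
$\bv=\bTheta\balpha_n$, so that $\|\bv\|_2=\mathcal{O}(1)$. With probability tending to
one, the segment from $\bxi^0$ to $\hxi$ lies in $B$. The bounds of
Lemma~\ref{lem:hessian} then apply to $\hSigma_{\hxi}$ and to the average $\oSigma$. In
particular $\|\oSigma\|=\OP(1)$, and \eqref{eq:step} with Lemma~\ref{lem:lasso} gives
\[
\|\hd\|_2\le\|\hTheta\|\,(\|\bg\|_2+\|\oSigma\|\,\|\hh\|_2)=\oP(n^{-1/4}).
\]
By Lemma~\ref{lem:hessian}(b), the right side of \eqref{eq:identity} is at most
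$(\|\hd\|_2+\|\hh\|_2)\,\OP(n^{-1/4})=\oP(n^{-1/2})$ in absolute value. This proves
\eqref{eq:expansion}.

The leading term of \eqref{eq:expansion} is $n^{1/2}\Pn Z$, where
$Z=-\varepsilon\bx^T\bv$ satisfies
\[
EZ=0,\qquad \sigma_n^2=EZ^2=\bv^T\bSigma\bv=\balpha_n^T\bTheta\balpha_n,\qquad
EZ^4\le K_1^4K^4(p+1)^2\|\bv\|_2^4=o(n).
\]
If $\liminf\sigma_n>0$, then Lyapunov's condition $EZ^4/(n\sigma_n^4)\to0$ holds, and
the central limit theorem with \eqref{eq:expansion} yields
\begin{equation}\label{eq:clt}
n^{1/2}\balpha_n^T(\hb-\bxi^0)/\sigma_n\overset{\mathcal D}{\to}N(0,1).
\end{equation}

In part (i), $\sigma_n^2\ge1/\cmax$ and
\[
|\balpha_n^T\hTheta\balpha_n-\sigma_n^2|\le\|\hTheta-\bTheta\|
\le\|\hTheta\|\,\|\bSigma-\hSigma_{\hxi}\|\,\|\bTheta\|=\oP(1),
\]
so the claim follows from \eqref{eq:clt} and Slutsky's theorem.

In part (ii), fix $\ba\in\mR^m$ and take $\balpha_n=\bA_n^T\ba$, so that
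$\sigma_n^2\to\ba^T\bF\ba$. Then
$n^{1/2}\ba^T\bA_n(\hb-\bxi^0)\overset{\mathcal D}{\to}N(0,\ba^T\bF\ba)$. This follows
from \eqref{eq:clt} if $\ba^T\bF\ba>0$, and from \eqref{eq:expansion} and Chebyshev's
inequality if $\ba^T\bF\ba=0$. The Cram\'er--Wold device completes the proof. \qed

\end{document}
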